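# The Exact Sample Complexity Exponent of Canonicalization in High-Degree Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a model over a finite group $G$ can reduce its sample complexity by a factor of $|G|$. Canonicalization is cheaper, since it evaluates the model at one point of each orbit. We determine how much of the gain the best canonicalization keeps, for Gaussian random invariant polynomials on $S^{d-1}$ whose degree $k$ is proportional to $d$. The groups we treat are growing groups of subexponential order whose non-identity elements have trace $o(d)$, such as shifts, and the permutations of $p\to\infty$ points in dimension much larger than $p\log p$.

For least squares with no more parameters than samples, optimized over the fitted degree and over all measurable canonicalizations, the gain is
$$|G|^{\eta+o(1)},\qquad \eta=\frac{t}{\sinh t},\qquad t=\log\Big(1+\frac dk\Big).$$
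The exponent lies strictly between zero and one. Alignment to a random template attains it, provided the estimator abstains at high-leverage test points. When the target is instead a random member of the canonicalized class, the same threshold holds against all learning algorithms. The lower bounds come from a sharp small-set inequality for vector-valued polynomials, proved by scaling a Brownian drift by a complex number.

## 1 Introduction

Group averaging and canonicalization both turn a class of base functions into a class of invariant functions. The first averages the base function over the orbit of the input. The second selects one representative of the orbit and evaluates the base function there (Kaba et al., 2023). For a finite group $G$, averaging is known in several settings to be worth a $|G|$-fold increase in the sample size (Bietti et al., 2021; Tahmasebi & Jegelka, 2023).

Tahmasebi & Jegelka (2025) began the statistical comparison of the two methods, using polynomial regression on the sphere. They showed that at a common degree the canonicalized class is larger, and they found the sample size at which their two risk bounds cross. The crossing depends on an assumed *alignment* between the target and the canonicalization.

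Upper bounds alone cannot show that one method needs more data than the other. They also leave open how much alignment a well-designed canonicalization can create. This is hard to limit, because a canonicalization may choose its representatives in any measurable way. We ask:

> How much of the $|G|$-fold gain of group averaging can the best canonicalization recover?

We answer this at the level of the exponent, for random polynomial targets whose degree $k$ satisfies $k/d\to\alpha\in(0,\infty)$ and for the groups of Definition 1. Let $N$ be the dimension of the space of polynomials of degree at most $k$ on the sphere. Up to factors $|G|^{o(1)}$, group averaging needs $N/|G|$ samples. Least squares after the best canonicalization, with no more parameters than samples, needs $N/|G|^\eta$, where
$$\eta=\frac{2\alpha(1+\alpha)}{1+2\alpha}\log\Big(1+\frac1\alpha\Big).$$
The exponent increases from $0$ to $1$ with $\alpha$. The proportional regime therefore shows the whole passage from a negligible share of the gain to almost all of it.

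Our contributions, in this setting, are the following:

- We find the sharp degree at which a canonicalized model starts to approximate a random invariant polynomial. Choosing the canonicalization after seeing the target, from any fixed family of size $\exp(o(N/|G|))$, does not lower this degree.
- We deduce the sample complexity exponent and show that template matching attains it. The lower bound also applies to the degrees of freedom of ridge regression with Sobolev-type kernels.
- For random targets that are aligned by construction, we prove the lower bound for all algorithms and all growing groups of subexponential order.

## 2 Related Work

The benefit of averaging in kernel regression was quantified by Bietti et al. (2021) and Tahmasebi & Jegelka (2023) in fixed dimension, and by Mei et al. (2021) for sample sizes polynomial in the dimension.

For canonicalization, the closest work after Tahmasebi & Jegelka (2025) is that of Sverdlov et al. (2026). They place covering-number bounds for canonicalized models between those of averaged and non-invariant models, and give examples at both extremes. Noting that the bounds may be loose, they conjecture that actual performance follows the same order. Corollary 4 proves a strict form of this order in our setting. Chaimanowong & Zhu (2024) bound the error of kernel interpolation after sorting. Dym et al. (2024) show that continuous canonicalizations often do not exist; our lower bounds need no continuity.

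Template matching is a known construction. It is the projection onto a Dirichlet domain (Aslan et al., 2023), and its optimal value is the max filter of Cahill et al. (2022). Our contribution is its statistical optimality.

Our main inequality is related to the concentration problem for spherical harmonics (Simons et al., 2006). Weinberger (2026) studies, on the Boolean cube, how small a set can carry most of the energy of a polynomial subspace. We ask instead how many dimensions are needed to describe a typical polynomial on a set of given measure.

The proof uses the variational formula of Boué & Dupuis (1998); see Lehec (2013) for its connection to Föllmer's drift. Eldan & Lee (2018) perturb that drift by real factors. We use complex factors, together with a harmonic comparison of the kind found in weighted potential theory (Saff & Totik, 1997). The leave-one-out analysis of least squares follows an idea of Forster & Warmuth (2002).

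## 3 Problem Statement

Let $\mu$ be the uniform probability measure on $S^{d-1}$, and let $G\subset O(d)$ be a finite group. We observe $y_i=f^\star(x_i)+e_i$ for $i\in[n]$. The inputs are i.i.d. from $\mu$. The noise variables are centered, have variance at most a constant $\sigma^2$, and are independent of each other, the inputs and the target. Norms and distances between functions are in $L^2(\mu)$ unless a subscript says otherwise.

### 3.1 Group Averaging and Canonicalization

Let $\mathcal F^m$ be the space of polynomials of degree at most $m$ on the sphere, and let $N_m$ be its dimension. Put $\mathcal R[f](x)=|G|^{-1}\sum_g f(gx)$. A *canonicalization* is a Borel map $\pi$ with $\pi(x)\in Gx$ and $\pi(gx)=\pi(x)$. The two invariant classes are
$$\mathcal F^m_{\rm GA}=\{\mathcal R[f]:f\in\mathcal F^m\},\qquad \mathcal F^m_{\rm CAN}(\pi)=\{f\circ\pi:f\in\mathcal F^m\}.$$

The law $\nu$ of $\pi(x)$ satisfies
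$$\nu\le |G|\,\mu, \tag{1}$$
because $\pi(x)\in E$ implies $x\in\bigcup_g gE$. In particular $\dim\mathcal F^m_{\rm CAN}(\pi)=N_m$.

For a template $v\in S^{d-1}$, let $\pi_v(x)$ be the point of $Gx$ with the largest inner product with $v$. Ties are broken lexicographically.

### 3.2 Targets and Estimators

Write $N=N_k$. Let $F$ be the random polynomial whose coefficients in an orthonormal basis of $\mathcal F^k$ are i.i.d. $\mathcal N(0,1/N)$. Except in Theorem 6, the target is
$$f^\star=\sqrt{|G|}\;\mathcal R[F].$$
It is an isotropic Gaussian element of $\mathcal F^k_{\rm GA}$. The *risk* of an estimator is $\mathbb E\|\widehat f-f^\star\|^2$, averaged over the target and the data. For the groups below, the zero estimator has risk $1+o(1)$.

Least squares over a linear class can be unstable at rare test points. In our upper bounds it therefore *abstains*: it predicts $0$ at $x$ when the leverage of $x$ among $x_1,\dots,x_n,x$ exceeds $1/2$. Here leverage is the diagonal entry of the hat matrix. Our lower bounds for canonicalization hold with or without abstention.

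### 3.3 Setup and Assumptions

All statements concern sequences indexed by $d\to\infty$. We assume throughout that
$$k/d\to\alpha\in(0,\infty),\qquad L:=\log|G|\to\infty,\qquad L=o(d).$$
We set
$$t=\log(1+1/\alpha),\qquad \eta=\frac t{\sinh t},\qquad\text{and note that}\qquad \frac1{\sinh t}=\frac{2\alpha(1+\alpha)}{1+2\alpha}.$$

**Definition 1 (Admissible groups).** The sequence of groups is *admissible* if it has one of two types.

- **(A)** $\max_{g\ne I}|\operatorname{tr}g|=o(d)$.
- **(B)** $G$ consists of all row permutations of $x\in\mathbb R^{p\times d_0}$, where $d=pd_0$, $p\to\infty$ and $d_0/(p\log p)\to\infty$.

Type (A) includes cyclic shifts of signals and periodic translations of images. It also includes any growing group acting by copies of its regular representation.

## 4 Main Results

Throughout this section, $\varepsilon\in(0,1)$ is fixed.

### 4.1 Warm-Up: Expressive Power

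A canonicalized model has to match the target only on the image of $\pi$. It may therefore succeed with a degree below $k$. The first result says how far below.

**Theorem 2 (Degree threshold).** *Let $G$ be admissible.*

*(a) If $m\ge k-(1-\varepsilon)L/\sinh t$, then for all templates $v$ outside a set of measure $o(1)$,*
$$\mathbb E\operatorname{dist}^2\big(f^\star,\mathcal F^m_{\rm CAN}(\pi_v)\big)\to0 .$$

*(b) If $m\le k-(1+\varepsilon)L/\sinh t$, then for every nonempty family $\mathcal P$ of canonicalizations with $\log|\mathcal P|=o(N/|G|)$,*
$$\mathbb E\min_{\pi\in\mathcal P}\operatorname{dist}^2\big(f^\star,\mathcal F^m_{\rm CAN}(\pi)\big)\to1 .$$

Part (b) is proved in Appendix D and part (a) in Appendix E.

With $|\mathcal P|=1$, part (b) covers every canonicalization. Larger families describe learned canonicalization. To beat a random template on this target, the canonicalizer needs at least a constant times as many bits as the averaged model has parameters.

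### 4.2 Generalization and Sample Complexity

Lowering the degree by one divides the number of parameters by about $e^t$. Saving $L/\sinh t$ degrees thus saves a factor of about $|G|^\eta$. This leads to our main result.

**Theorem 3 (Sample complexity).** *Let $G$ be admissible.*

*(a) If $n\ge N|G|^{-1+\varepsilon}$, least squares over $\mathcal F^k_{\rm GA}$ with abstention has risk $o(1)$. If $n\le N|G|^{-1-\varepsilon}$, every estimator has risk at least $1-o(1)$.*

*(b) If $n\ge N|G|^{-\eta+\varepsilon}$, there is a degree $m$ with $N_m=o(n)$ such that least squares over $\mathcal F^m_{\rm CAN}(\pi_v)$ with abstention has risk $o(1)$, for all $v$ outside a set of measure $o(1)$.*

*(c) If $n\le N|G|^{-\eta-\varepsilon}$, then for every $\pi$ and every $m$ with $N_m\le n$, least squares over $\mathcal F^m_{\rm CAN}(\pi)$ has risk at least $1-o(1)$. This remains true if the data are used to select $\pi$ from a family $\mathcal P$ as in Theorem 2(b).*

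The condition $N_m\le n$ is necessary for the empirical risk minimizer to be unique. This theorem and the next three results are proved in Appendix F.

**Corollary 4 (Three regimes).** *Let $G$ be admissible, let $n=\lfloor N|G|^{-\beta}\rfloor$ with $\beta>0$ fixed, and consider degrees with $N_m\le n$. Without symmetrization, $\mathbb E\operatorname{dist}^2(f^\star,\mathcal F^m)\to1$. For the estimators of Theorem 3:*

- *if $\beta<\eta$, both averaging and template matching achieve vanishing risk;*
- *if $\eta<\beta<1$, averaging achieves vanishing risk, while every canonicalization has risk at least $1-o(1)$;*
- *if $\beta>1$, both methods have risk at least $1-o(1)$.*

We next replace the degree constraint by a ridge penalty. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous rotation-invariant kernel with eigenvalue $\kappa_j>0$ on harmonics of degree $j$. Call the kernel *regular* if
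$$C^{-1}\le\kappa_{j+1}/\kappa_j\le C\qquad\text{for all }j\ge k/4,$$
with $C$ independent of $d$. The Sobolev kernels $\kappa_j=(1+j(j+d-2))^{-s}$ with $(d-1)/2<s=O(d)$ are regular. Let $T$ be the integral operator of the kernel on $L^2(\nu)$.

**Theorem 5 (Ridge regression).** *Let $G$ be admissible, the kernel regular, and $\pi$ any canonicalization. For a deterministic $\lambda>0$, let $\widehat q$ minimize*
$$\frac1n\sum_i\big(q(\pi(x_i))-y_i\big)^2+\lambda\|q\|_{\mathcal H}^2.$$
*If the degrees of freedom satisfy $\operatorname{tr}T(T+\lambda)^{-1}\le N|G|^{-\eta-\varepsilon}$, then $\widehat q\circ\pi$ has risk at least $1-o(1)$, whatever the sample size.*

Some restriction on the learner is unavoidable for the target $f^\star$, since a learner that knows $G$ can average after canonicalizing. No restriction is needed for a target drawn from the canonicalized class itself.

**Theorem 6 (Aligned targets, all algorithms).** *Let the target be $F\circ\pi$.*

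*(a) For any groups with $L\to\infty$ and $L=o(d)$, and any canonicalization $\pi$, every estimator has risk at least $1-o(1)$ when $n\le N|G|^{-\eta-\varepsilon}$.*

*(b) If $G$ is admissible, $\pi=\pi_v$ and $n\ge N|G|^{-\eta+\varepsilon}$, the estimator of Theorem 3(b) has risk $o(1)$, for all $v$ outside a set of measure $o(1)$.*

### 4.3 The Inequality Behind the Lower Bounds

The lower bounds use nothing about $\nu$ beyond (1) and the fact that it agrees with $\mu$ on invariant functions. Write $z\cdot w=\sum_i z_iw_i$, and let $Q=\{z\in\mathbb C^d:z\cdot z=1\}$ be the complex sphere. The next theorem involves no group.

**Theorem 7 (Small-set inequality).** *Let $L\to\infty$ with $L=o(d)$, and fix $\beta>\eta$. Let $h=|\Phi|^2$, where $\Phi$ is a polynomial map from $\mathbb C^d$ to a finite-dimensional Hilbert space. Suppose there are sets $\Gamma\subset S^{d-1}$ with $\mu(\Gamma)\to1$ such that*
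$$\log h(z)\le\big(2\alpha(1+\alpha)+o(1)\big)\,d\,|\operatorname{Im}z|^2+o(L) \tag{2}$$
*uniformly over $z\in Q$ within distance $(L/d)^{1/5}$ of $\Gamma$. Then there is $c=c(\alpha,\beta)>0$ such that, for large $d$,*
$$\int h\,d\mu\le e^{-\beta L}\quad\Longrightarrow\quad \mu\{h\ge e^{-cL}\}\le e^{-(1+c)L}.$$

The proof is in Appendix B. Markov's inequality would require $\beta>1$, which corresponds to the gain of group averaging. The growth condition lowers the requirement to $\beta>\eta$.

In the applications, $h(x)$ is the variance at $x$ that a low-dimensional model explains. For $f^\star$ one more idea is needed, because $f^\star$ does lie in a space of dimension about $N/|G|$. We multiply independent copies of $f^\star$ by polynomials of degree $o(L)$ that separate the points of an orbit, and add the results. This removes the symmetry. After a reweighting it preserves the approximation error, and it raises the degree of the approximant by only $o(L)$.

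## 5 Examples

At every threshold above, $d^{-1}\log n\to(1+\alpha)\log(1+\alpha)-\alpha\log\alpha$. The exponent can therefore be read from the sample size.

| $\alpha$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $d^{-1}\log n$ | 0.056 | 0.335 | 0.955 | 1.386 | 1.910 |
| $\eta$ | 0.091 | 0.440 | 0.824 | 0.924 | 0.973 |

**Shifts.** For cyclic shifts of $\mathbb R^d$, averaging gains $d^{1+o(1)}$ and the best canonicalization gains $d^{\eta+o(1)}$. The map $\pi_v$ is computed by one cross-correlation.

**Point clouds.** For type (B), $\pi_v$ solves a linear assignment problem between the input and a random reference cloud. It runs in polynomial time and gains $(p!)^{\eta+o(1)}$. No other rule for ordering the points gives a larger exponent in Theorem 3.

## 6 Conclusion

For admissible groups and random polynomial targets of degree proportional to the dimension, the best canonicalization gives least squares a gain of $|G|^{t/\sinh t+o(1)}$. The exponent depends only on the ratio of degree to dimension, and a random template achieves it.

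Two cases remain open. One is that of groups with $\log|G|$ of order $d$ or larger. The other is that of interpolating estimators with more parameters than samples, which we cover for aligned targets but not for $f^\star$.

## References

B. Aslan, D. Platt, and D. Sheard. Group invariant machine learning by fundamental domain projections. *NeurIPS Workshop on Symmetry and Geometry in Neural Representations*, PMLR, 2023.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26, 1998.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

W. Chaimanowong and Y. Zhu. Approximating invariant functions with the sorting trick is theoretically justified. arXiv:2403.01671, 2024.

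N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 167, 2018.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49, 2013.

S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

F. J. Simons, F. A. Dahlen, and M. A. Wieczorek. Spatiospectral concentration on a sphere. *SIAM Review*, 48, 2006.

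Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

B. Tahmasebi and S. Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. *ICLR*, 2025.

T. Weinberger. Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358, 2026.

## A Background on Spherical Harmonics

Constants $c,C>0$ do not depend on $d$ and may change between lines. A quantity is *negligible* if it is $O(e^{-CL})$ for every $C$.

We recall some classical facts (Atkinson & Han, 2012). Let $\mathcal Y_j$ be the space of spherical harmonics of degree $j$. These spaces are inequivalent irreducible representations of $O(d)$. The reproducing kernel of $\mathcal Y_j$ is $\dim(\mathcal Y_j)P_j(x\cdot y)$. The Gegenbauer polynomial $P_j$ has all its zeros in $(-1,1)$, satisfies $P_j(1)=1$, and obeys
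$$P_j'(1)=\frac{j(j+d-2)}{d-1},\qquad P_j''(1)=P_j'(1)\,\frac{j(j+d-2)-d+1}{d+1},\tag{3}$$
$$(2j+d-2)\,uP_j(u)=(j+d-2)P_{j+1}(u)+jP_{j-1}(u),\tag{4}$$
$$P_j(u)=\mathbb E\big(u+i\sqrt{1-u^2}\,Y\big)^j.\tag{5}$$
In (5), $Y$ is one coordinate of a uniform point on $S^{d-2}$.

The dimension formula gives $N_{j+1}/N_j=\frac{(2j+d+1)(j+d-1)}{(2j+d-1)(j+1)}$. Hence
$$N_{k-i}=Ne^{-(t+o(1))i}\quad\text{for }0\le i=O(L),\qquad N_{\lfloor 2k/3\rfloor}\le e^{-cd}N.\tag{6}$$

Let $K=N^{-1}\sum_{j\le k}\dim(\mathcal Y_j)P_j$, a convex combination of the $P_j$.

**Lemma 8.** *The following hold uniformly for $j\le k$ and $\gamma\ge0$.*

*(a) $\log P_j$ is concave on $[1,\infty)$, and*
$$\log P_j(1+\gamma)\le(\alpha(1+\alpha)+o(1))d\gamma,\qquad (\log P_k)'(1+\gamma)\ge(\alpha(1+\alpha)-C\gamma-o(1))d.$$

*(b) $1\le P_{j+1}(1+\gamma)/P_j(1+\gamma)\le1+(1+2\alpha+o(1))\gamma$.*

*(c) For $u\in[-1,1]$, $|K(u)|\le Ce^{-cd(1-u^2)}$. For complex $u'=u+o(1)$, $|K(u')|\le Ce^{-cd(1-u^2)+o(d)}$.*

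*Proof.* (a) Write $\log P_j(u)=\sum_i\log\frac{u-z_i}{1-z_i}$, where the $z_i$ are the zeros. This gives concavity, and the first bound follows from (3). For the second,
$$\sum_i\frac1{1+\gamma-z_i}\ge P_k'(1)-\gamma\sum_i\frac1{(1-z_i)^2}.$$
The last sum equals $P_k'(1)^2-P_k''(1)$, which is $O(d)$ by (3).

(b) At $u=1+\gamma$, equation (4) reads
$$(j+d-2)(P_{j+1}-P_j)=(2j+d-2)\gamma P_j+j(P_j-P_{j-1}).$$
Induction gives $0\le P_{j+1}-P_j\le\gamma\frac{2j+d-2}{d-2}P_j$.

(c) The base in (5) has modulus at most $1$, and at most $e^{-3(1-u^2)/8}$ when $|Y|\le1/2$. The event $|Y|>1/2$ has probability at most $e^{-cd}$. By (6), degrees below $2k/3$ have total weight at most $e^{-cd}$ in $K$. This proves the first bound. Replacing $u$ by $u'$ multiplies both bounds on the base by $1+o(1)$, which proves the second. ∎

Write $F=\xi\cdot\phi_0$, where $\xi$ is a standard Gaussian vector and $\sqrt N\phi_0$ lists a real orthonormal basis of $\mathcal F^k$. Then $f^\star=\xi\cdot\phi$, where $\phi(x)=|G|^{-1/2}\sum_g\phi_0(gx)$. Since $\mathcal R$ is an orthogonal projection,
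$$\|\xi\cdot\phi\|^2\le\frac{|G|}N|\xi|^2\qquad\text{for every }\xi\in\mathbb R^N.\tag{7}$$

The identity $\phi_0(z)\cdot\phi_0(w)=K(z\cdot w)$ extends from the real sphere to $Q$. On $Q$ we have $|z|^2=1+2|\operatorname{Im}z|^2$. By Lemma 8(a),
$$\log|\phi_0(z)|^2=\log K(|z|^2)\le(2\alpha(1+\alpha)+o(1))\,d\,|\operatorname{Im}z|^2.\tag{8}$$

We also use the optimality of principal components. Let $\Theta$ be a real feature map, $\nu'$ a finite measure, and $\mathcal V\subset L^2(\nu')$ a deterministic subspace. Then
$$\mathbb E\operatorname{dist}_{\nu'}^2(\xi\cdot\Theta,\mathcal V)\ge\int|\Theta|^2d\nu'-\int|\Pi\Theta|^2d\nu',\tag{9}$$
where $\Pi$ projects onto the leading $\dim\mathcal V$ eigenvectors of $\int\Theta\Theta^{\mathsf T}d\nu'$.

## B Proof of Theorem 7

Let $B$ be the value at time $1$ of a standard Brownian motion in $\mathbb R^d$. The formula of Boué & Dupuis (1998) states that, for bounded Borel $\psi$,
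$$\log\mathbb Ee^{\psi(B)}=\sup_w\mathbb E\Big[\psi\Big(B+\int_0^1w_s\,ds\Big)-\frac12\int_0^1|w_s|^2ds\Big].\tag{10}$$
The supremum is over progressively measurable, square-integrable processes.

We may assume $\eta<\beta<1$. Fix a small $c>0$, to be chosen in Step 3, and let $E=\{h\ge e^{-cL}\}\subset S^{d-1}$. Suppose that along a subsequence $\int h\,d\mu\le e^{-\beta L}$ and $\mu(E)>e^{-(1+c)L}$.

**Step 1: a drift into $E$.** Apply (10) to the function that equals $0$ on the cone over $E$ and $-L^2$ elsewhere. We obtain a process $w$ such that, with $W=\int_0^1w_s\,ds$,
$$L^2\,\mathbb P\big(B+W\notin\operatorname{cone}E\big)+\frac12\mathbb E\int_0^1|w_s|^2ds\le(1+c)L+1.\tag{11}$$
In particular $\mathbb E|W|^2\le(2+2c+o(1))L$.

Let $\Omega$ be the event that
$$B+W\in\operatorname{cone}E,\qquad B/|B|\in\Gamma,\qquad \big||B|^2-d\big|\le\sqrt{Ld},\qquad|W|^2\le\sqrt{Ld}.$$
By (11) and the inequalities of Markov and Chebyshev, $\mathbb P(\Omega)\to1$.

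**Step 2: complex multiples of the drift.** Let $\zeta$ range over any fixed disc in $\mathbb C$, and write $z=B+\zeta W=x+iy$. On $\Omega$ we have $|x|^2=(1+o(1))d$ and $z\cdot z=(1+o(1))d$. Thus $\widehat z=z/\sqrt{z\cdot z}\in Q$ is holomorphic in $\zeta$, and it lies within $O((L/d)^{1/4})$ of $\Gamma$. Define
$$U(\zeta)=\frac1L\,\mathbb E\Big[\mathbf 1_\Omega\log\big(h(\widehat z)+e^{-\beta L}\big)\Big].$$
The argument of the logarithm is the squared norm of a nonvanishing holomorphic vector. So $U$ is continuous and subharmonic. We establish three bounds on it.

First, the definition of $\Omega$ gives
$$U(1)\ge-c.\tag{12}$$

Second, $|z|^4-|z\cdot z|^2\le4|x|^2|y|^2$ and $|\widehat z|^4-1\ge4|\operatorname{Im}\widehat z|^2$. Hence, on $\Omega$,
$$d\,|\operatorname{Im}\widehat z|^2\le(1+o(1))(\operatorname{Im}\zeta)^2|W|^2.$$
Put $\tau=t/2$, so that $4\alpha(1+\alpha)=1/\sinh^2\tau$. Then (2) yields
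$$U(\zeta)\le(1+c)\frac{(\operatorname{Im}\zeta)^2}{\sinh^2\tau}+o(1).\tag{13}$$

Third, for real $\zeta$, use the drift $\zeta w$ in (10) with $\psi(x)=\log(h(x/|x|)+e^{-\beta L})$ and $\psi(0)=0$. This gives
$$\mathbb E\psi(B+\zeta W)\le\log2-\beta L+\zeta^2\big((1+c)L+1\big).$$
Since $\psi\ge-\beta L$, restricting the expectation to $\Omega$ adds at most $o(L)$. Therefore
$$U(\zeta)\le(1+c)\zeta^2-\beta+o(1)\qquad(\zeta\in\mathbb R).\tag{14}$$

**Step 3: comparison on an ellipse.** Let $a^2=\beta\tanh(\tau)/\tau$. Use the coordinates $\zeta=a\cosh(\rho+i\theta)$, with $0\le\rho\le\tau$ and $\theta\in\mathbb R/2\pi\mathbb Z$. The function
$$H(\rho,\theta)=\frac{a^2}2\Big[1+2(\rho-\tau)\coth\tau-\frac{\sinh(2\rho-\tau)}{\sinh\tau}\cos2\theta\Big]$$
is harmonic on this cylinder. Its boundary values are
$$H(\tau,\theta)=a^2\sin^2\theta=\frac{(\operatorname{Im}\zeta)^2}{\sinh^2\tau},\qquad H(0,\theta)=a^2\cos^2\theta-\beta=\zeta^2-\beta.$$
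By (13), (14) and $a<1$, we have $U\le H+c+o(1)$ on both boundary circles. The maximum principle extends this bound to the cylinder.

Since $\eta=\tau/(\sinh\tau\cosh\tau)$, we have $a\cosh\tau=\sqrt{\beta/\eta}>1>a$. So $1=a\cosh\rho_*$ for some $\rho_*\in(0,\tau)$. Moreover $H(\tau,0)=0$, and
$$\partial_\rho H(\rho,0)=a^2\,\frac{\cosh\tau-\cosh(2\rho-\tau)}{\sinh\tau}>0\qquad(0<\rho<\tau).$$
Thus $H(\rho_*,0)$ is a negative number depending only on $\alpha$ and $\beta$. Choose $c=|H(\rho_*,0)|/3$. Then $U(1)\le-2c+o(1)$, which contradicts (12). ∎

## C Geometry of Admissible Groups

Let $V(x)=\mathbb Ef^\star(x)^2=\sum_gK(x\cdot gx)$. This function is invariant and at most $|G|$.

**Lemma 9.** *For admissible $G$, there is an invariant set $\Gamma\subset S^{d-1}$ with $\mu(\Gamma^c)$ negligible such that the following hold.*

*(a) $\int|V-1|\,d\mu\to0$. Consequently $\dim\mathcal F^k_{\rm GA}=(1+o(1))N/|G|$.*

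*(b) $|\phi(z)|^2\le e^{o(L)}K(|z|^2)$, uniformly over $z\in Q$ within $(L/d)^{1/5}$ of $\Gamma$.*

*(c) There is a real polynomial map $\Psi(x)=Mx^{\otimes r}$, with $r=o(L)$ and $\|M\|_{\rm op}\le e^r$, such that uniformly on $\Gamma$,*
$$|\Psi(x)|\ge e^{-o(L)},\qquad\sum_g|\Psi(x)\cdot\Psi(gx)|\le e^{o(L)}.$$

*Proof.* Let $\delta\to0$ sufficiently slowly.

For type (A), let $\Gamma$ be the set where $|x\cdot gx|\le\delta$ for all $g\neq I$. The function $x\cdot gx$ is $2$-Lipschitz with mean $\operatorname{tr}(g)/d$. By concentration on the sphere, $\mu(\Gamma^c)\le2|G|e^{-c\delta^2d}$, which is negligible.

For type (B), denote the rows by $x^1,\dots,x^p$. Let $\Gamma$ be the set where $|p\,x^i\cdot x^j-\mathbf 1_{i=j}|\le\delta$ for all $i,j$. Writing $x$ as a normalized Gaussian matrix and applying Bernstein's inequality gives $\mu(\Gamma^c)\le Cp^2e^{-c\delta^2d_0}$, again negligible. If $x\in\Gamma$ and $g$ moves $j$ rows, then $1-x\cdot gx\ge(1-2\delta)j/p$ and $x\cdot gx\ge-\delta$. Hence
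$$1-(x\cdot gx)^2\ge j/(2p).\tag{15}$$
At most $p^j$ permutations move exactly $j$ rows.

(a) On $\Gamma$, Lemma 8(c) bounds $|V-1|$ by $C|G|e^{-cd}$ for type (A), and by $C\sum_{j\ge2}p^je^{-cd_0j}$ for type (B). Both bounds tend to zero. The set $\Gamma^c$ contributes at most $|G|\mu(\Gamma^c)\to0$. Finally, $\int V\,d\mu=\mathbb E\|f^\star\|^2=(|G|/N)\dim\mathcal F^k_{\rm GA}$.

(b) We have $|\phi(z)|^2=\sum_gK(z\cdot g\bar z)$. By Cauchy–Schwarz, each term has modulus at most $K(|z|^2)$, and $K(|z|^2)\ge1$. Let $x\in\Gamma$ be within $o(1)$ of $z$, and fix a small $\gamma>0$. By Lemma 8(c), the terms with $1-(x\cdot gx)^2\ge\gamma$ sum to $o(1)$. There is one remaining term for type (A), and there are at most $e^{3\gamma L}$ for type (B) by (15). Since $\gamma$ is arbitrary, (b) follows.

(c) For type (A), take $\Psi(x)=x^{\otimes r}$ with $r=\lceil L/\log(1/\delta)\rceil$. Then $|\Psi|=1$, and the sum is at most $1+|G|\delta^r\le2$.

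For type (B), take
$$\Psi(x)=\bigotimes_{i=1}^p(\sqrt p\,x^i)^{\otimes r_0},\qquad r_0=\Big\lceil\frac{\log p}{\log(1/\delta)}\Big\rceil,\qquad r=pr_0=o(L).$$
On $\Gamma$ we have $|\Psi|^2\ge(1-\delta)^r$, and the sum is at most
$$\prod_i\sum_j|p\,x^i\cdot x^j|^{r_0}\le\big((1+\delta)^{r_0}+1\big)^p=e^{o(L)}.$$
Up to a constant, $\Psi(x)\cdot\Psi(y)$ is one of the positive semidefinite terms in the multinomial expansion of $(\sum_ix^i\cdot y^i)^r$. Therefore $\Psi=Mx^{\otimes r}$ with $\|M\|_{\rm op}^2\le p^r(r_0!)^p/r!\le e^r$. ∎

The next lemma says that template matching sends almost every input into a cap of measure about $1/|G|$.

**Lemma 10.** *For admissible $G$, there is $s>0$ with $s^2=(2-o(1))L/d$ such that $\mu\{x:\pi_v(x)\cdot v<s\}$ is negligible, uniformly over $v$ outside a set of measure $o(1)$.*

*Proof.* Let $Z$ be standard Gaussian in $\mathbb R^d$. It suffices to show that, for each fixed $\gamma\in(0,1)$,
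$$\mathbb P\big(\max_g gZ\cdot v<(1-\gamma)\sqrt{2L}\big)\ \text{ is negligible}.\tag{16}$$
Indeed, $\mathbb P(|Z|>(1+\gamma)\sqrt d)$ is negligible as well, and we may then let $\gamma\to0$ slowly.

*Type (A).* For $v\in\Gamma$, the variables $gZ\cdot v$ have unit variance and pairwise correlations at most $\delta$. By Slepian's comparison inequality, their maximum stochastically dominates $\sqrt\delta\,Z_0+\sqrt{1-\delta}\max_gZ_g$, where $Z_0$ and the $Z_g$ are independent standard Gaussians. Now
$$\mathbb P\big(\max_gZ_g<(1-\gamma/2)\sqrt{2L}\big)\le\exp(-|G|^{c}),\qquad\mathbb P\big(\sqrt\delta Z_0<-\gamma\sqrt L/4\big)\le e^{-cL/\delta}.$$
Both bounds are negligible.

*Type (B).* For uniform $v$, we have $\mathbb E\|pvv^{\mathsf T}-I\|_F^2=O(p^2/d_0)=o(p)$. By the singular value decomposition, most $v$ are within $o(1)$ of some $v_0$ for which $\sqrt p\,v_0$ has orthonormal rows. By a union bound, $\max_g|gZ\cdot(v-v_0)|>\gamma\sqrt L$ has negligible probability. So it suffices to treat $v_0$.

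The quantity $\sqrt p\max_ggZ\cdot v_0$ is the optimal assignment value of a $p\times p$ standard Gaussian matrix. The greedy assignment bounds it below by $\sum_{i\le p}M_i$, where the $M_i$ are independent and $M_i$ is a maximum of $i$ standard Gaussians.

For $i\ge\gamma p$ and large $p$, we have $\mathbb P(M_i<(1-\gamma)\sqrt{2\log p})\le e^{-p^\gamma}$. The probability that this happens for at least $\gamma p$ such indices is at most $2^pe^{-\gamma p^{1+\gamma}}$, which is negligible.

The negative parts satisfy $\mathbb P(M_i^->u)\le e^{-iu^2/2}$, so $\mathbb Ee^{i(M_i^-)^2/4}\le2$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb P\Big(\sum_iM_i^->p\Big)\le2^p\exp\Big(-\frac{p^2}{4(1+\log p)}\Big),$$
which is also negligible. Outside these events, $\sum_iM_i\ge(1-4\gamma)p\sqrt{2\log p}$. Since $L\le p\log p$ and $\gamma$ is arbitrary, (16) follows. ∎

## D Proof of Theorem 2(b)

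Fix a canonicalization $\pi$ with law $\nu$. Since $f^\star$ is invariant, $\|f^\star-q\circ\pi\|=\|f^\star-q\|_\nu$ for every $q$.

Let $q$ be a random function, jointly distributed with $f^\star$, with $\mathbb E\|q\|_\nu^2<\infty$. For each coordinate $\Psi_I$ of the map in Lemma 9(c), take an independent copy of $(f^\star,q)$ and multiply the pair by an independent uniform sign. Call the result $(f_I,q_I)$, and set
$$\widetilde f=\sum_I\Psi_If_I,\qquad\widetilde q=\sum_I\Psi_Iq_I.$$

**Lemma 11.** *Fix $\beta>\eta$ and $c_0>0$. Suppose a deterministic subspace $\mathcal V\subset L^2(\nu)$ satisfies $\dim\mathcal V\le Ne^{-\beta L}$ and $\mathbb E\operatorname{dist}_\nu^2(\widetilde q,\mathcal V)\le e^{-c_0L}$. Then $\mathbb E\|f^\star-q\|_\nu^2\ge1-o(1)$.*

The lemma holds along every sequence of choices, so the $o(1)$ is uniform in $\pi$, $q$ and $\mathcal V$.

*Proof.* Let $\nu'=\mathbf 1_\Gamma|\Psi|^{-2}\nu$, so that $\nu'\le e^{o(L)}\nu$. The signs cancel the cross terms, giving
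$$\mathbb E(\widetilde f-\widetilde q)(x)^2=|\Psi(x)|^2\,\mathbb E(f^\star-q)(x)^2.$$
Hence $\mathbb E\|f^\star-q\|_\nu^2\ge\mathbb E\|\widetilde f-\widetilde q\|_{\nu'}^2$. Also $\mathbb E\operatorname{dist}_{\nu'}^2(\widetilde q,\mathcal V)=o(1)$. It therefore suffices to show that $\mathbb E\operatorname{dist}_{\nu'}^2(\widetilde f,\mathcal V)\ge1-o(1)$.

The field $\widetilde f$ is Gaussian with feature map $\Theta=\Psi\otimes\phi$. Apply (9), and put $h=|\Pi\Theta|^2$. Since $\Gamma$ and $V$ are invariant, the first term of (9) is $\int_\Gamma V\,d\nu=\int_\Gamma V\,d\mu=1+o(1)$. We must show that $\int h\,d\nu'\to0$.

We first bound $\int h\,d\mu$. For a unit vector $\xi=(\xi_I)$, write $\xi\cdot\Theta=\Psi\cdot\mathbf f$, where $\mathbf f=(\xi_I\cdot\phi)_I$. The vector $\mathbf f$ is invariant, and $\int|\mathbf f|^2d\mu\le|G|/N$ by (7). For $x\in\Gamma$, the Gram matrix of the vectors $\Psi(gx)$ has absolute row sums at most $e^{o(L)}$, so its operator norm obeys the same bound. Therefore
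$$\int_\Gamma(\xi\cdot\Theta)^2d\mu=\frac1{|G|}\int_\Gamma\sum_g\big(\Psi(gx)\cdot\mathbf f(x)\big)^2d\mu\le\frac{e^{o(L)}}N.$$
Summing over an orthonormal basis of the range of $\Pi$ gives $\int_\Gamma h\,d\mu\le e^{-\beta L+o(L)}$. The integral over $\Gamma^c$ is negligible, because $h\le e^{2r}|G|$ on the sphere.

Next, $h(z)\le e^{2r}|z|^{2r}|\phi(z)|^2$. By Lemma 9(b) and (8), $h$ satisfies (2). Apply Theorem 7 with any exponent in $(\eta,\beta)$. Together with (1), it shows that $E=\{h\ge e^{-cL}\}$ has $\nu(E)\le e^{-cL}$. Using $h\le|\Psi|^2V$ on $E$, we conclude that
$$\int h\,d\nu'\le e^{-cL+o(L)}+\int_EV\,d\nu\le o(1)+\nu(E)+\int|V-1|\,d\mu\to0.\qquad∎$$

*Proof of Theorem 2(b).* We prove a slightly stronger statement that allows abstention. For each $\pi\in\mathcal P$, fix any measurable $\chi_\pi$ with values in $\{0,1\}$, and let
$$\mathcal W_\pi=\{(\chi_\pi f)\circ\pi:f\in\mathcal F^m\}.$$

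Write the projection of $f^\star$ onto $\mathcal W_\pi$ as $q\circ\pi$, with $q\in\chi_\pi\mathcal F^m$. Then $\widetilde q$ lies in $\mathcal V=\chi_\pi\mathcal F^{m+r}$. By (6) and $r=o(L)$,
$$\dim\mathcal V\le Ne^{-((1+\varepsilon)\eta-o(1))L}.$$
Lemma 11 gives $\mathbb E\|\operatorname{Proj}_{\mathcal W_\pi}f^\star\|^2=o(1)$, uniformly in $\pi$ and $\chi_\pi$.

By (7), the norm of this projection is a $\sqrt{|G|/N}$-Lipschitz function of the Gaussian vector $\xi$. Gaussian concentration and a union bound give
$$\mathbb E\max_{\pi\in\mathcal P}\|\operatorname{Proj}_{\mathcal W_\pi}f^\star\|^2\le o(1)+C\frac{|G|}N\log(2|\mathcal P|)=o(1).\tag{17}$$
Since $\mathbb E\|f^\star\|^2\to1$, the case $\chi_\pi\equiv1$ is the theorem. ∎

## E Proof of Theorem 2(a)

Let $s$ be as in Lemma 10. For $\ell\le k$, let $F_\ell$ be the centered Gaussian field with covariance $P_\ell(x\cdot y)$.

**Lemma 12 (Approximation on a cap).** *Let $m\ge k-(1-\varepsilon)L/\sinh t$. There are linear maps $A_v:\mathcal F^k\to\mathcal F^m$, equivariant under simultaneous orthogonal transformations of $v$ and the function, with the following property. The error $\mathcal E_\ell=\mathbb E(F_\ell-A_vF_\ell)(x)^2$ depends only on $u=x\cdot v$, and uniformly in $\ell\le k$,*
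$$\int_{u\ge s}\mathcal E_\ell\,d\mu\le e^{-(1+c)L},\qquad\int\mathcal E_\ell^2\,d\mu\le e^{CL}.$$

*Proof.* Write $x=uv+x'$ with $x'\perp v$. Each $f\in\mathcal F^k$ has a unique expansion
$$f(x)=\sum_{j\le k}\sum_ia_{j,i}(u)\,Y_{j,i}(x').$$
Here the $a_{j,i}$ are polynomials, and the $Y_{j,i}$ are homogeneous harmonic polynomials of degree $j$, orthonormal on $S^{d-2}$.

Let $j_0=k-\lfloor(1-\varepsilon/2)L/\sinh t\rfloor$ and $D=\lfloor\varepsilon'L\rfloor$, where the constant $0<\varepsilon'\le\varepsilon/(4\sinh t)$ is chosen below. The map $A_v$ discards the terms with $j>j_0$. It replaces each remaining $a_{j,i}$ by its Taylor polynomial of degree $D$ at $s$. The result has degree at most $j_0+D\le m$. By orthogonality on $S^{d-2}$, $\mathcal E_\ell$ is the sum of the errors of these two operations.

**Step 1: the discarded terms.** For $f=F_\ell$, let $b_j(u)=(1-u^2)^j\sum_i\mathbb Ea_{j,i}(u)^2$. Let $\overline P_j$ be the Gegenbauer polynomials of $S^{d-2}$, which also satisfy Lemma 8(a,b). Computing the covariance of $F_\ell$ on the slice $x\cdot v=u$ gives the polynomial identity
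$$\sum_{j\le\ell}b_j(u)\,\overline P_j(1+\gamma)=P_\ell\big(1+(1-u^2)\gamma\big).$$
Setting $\gamma=0$ shows that $\sum_jb_j(u)=1$. Setting $u=0$ and using Lemma 8(b) shows that $P_\ell\le\overline P_k$ on $[1,\infty)$. For $u\ge s$ and $\gamma>0$, it follows that
$$\sum_{j>j_0}b_j(u)\le\frac{\overline P_k(1+\gamma-s^2\gamma)}{\overline P_k(1+\gamma)}\cdot\frac{\overline P_k(1+\gamma)}{\overline P_{j_0}(1+\gamma)}.$$
By Lemma 8(a,b), the logarithm of the right side is at most
$$-2\gamma L\big(\alpha(1+\alpha)-C\gamma\big)+(k-j_0)(1+2\alpha)\gamma+o(L)\le-\gamma L\big(\varepsilon\alpha(1+\alpha)-2C\gamma\big)+o(L).$$
For a small fixed $\gamma$, this error is at most $e^{-cL}$ throughout the cap $u\ge s$.

**Step 2: Taylor coefficients.** Let $\mathbf a(z)=(a_{j,i}(z))_{j\le j_0,i}$. For random arrays of this shape, define
$$\|\mathbf a\|_u^2=\sum_{j,i}(1-u^2)^j\,\mathbb E|a_{j,i}|^2.$$
These seminorms decrease in $|u|$, and $\|\mathbf a(u)\|_u\le1$.

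Evaluate $F_\ell$ at $zv+\sqrt{1-z^2}\,y\in Q$, and average over $y\in S^{d-2}$. For $|z|\le1/2$, this gives
$$\sum_{j,i}|1-z^2|^j\,\mathbb E|a_{j,i}(z)|^2=P_\ell\big(|z|^2+|1-z^2|\big)\le e^{Cd(\operatorname{Im}z)^2}.$$
The inequality uses Lemma 8(a) and the identity $|1-z^2|^2=(1-|z|^2)^2+4(\operatorname{Im}z)^2$.

On the circle $|z-s|=\rho s$, with $0<\rho\le1$, we have $|1-z^2|\ge1-(1+\rho)^2s^2$. By Cauchy's estimate, the Taylor coefficients $\mathbf c_i$ of $\mathbf a$ at $s$ satisfy
$$\|\mathbf c_i\|_{(1+\rho)s}\le e^{C_1\rho^2L}(\rho s)^{-i},\tag{18}$$
where $C_1\ge1$ depends only on $\alpha$. Put $\rho_0=1/(4C_1)$, and require $\varepsilon'\le\rho_0/4$. Let $\mathbf a_D$ denote the Taylor polynomial of degree $D$.

**Step 3: the Taylor error on the cap.** Write $u=(1+\rho)s$. The standard bound on the measure of a cap gives
$$\mu\{u\ge(1+\rho)s\}\le e^{-d(1+\rho)^2s^2/2}\le e^{-(1-o(1))(1+2\rho)L}\qquad(\rho\ge0).\tag{19}$$

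Let $\kappa>0$ be a small constant. For $0\le\rho\le\kappa/2$, we have $\|\cdot\|_u\le e^{C\kappa L}\|\cdot\|_{(1+\kappa)s}$. Using (18) with radius $\kappa s$ gives
$$\|\mathbf a(u)-\mathbf a_D(u)\|_u\le e^{C\kappa L}2^{-D}\le e^{-cL},$$
once $\kappa$ is small relative to $\varepsilon'$.

For $\rho>\kappa/2$, use (18) with radius $\rho's$, where $\rho'=\min(\rho,\rho_0)$. Since $\log(\rho/\rho')\le\rho/\rho_0$,
$$\|\mathbf a_D(u)\|_u\le(D+1)e^{\rho L/4}(\rho/\rho')^D\le(D+1)e^{\rho L/2}.$$
The squared error is then at most $(D+2)^2e^{\rho L}$. By (19), its integral over $\rho>\kappa/2$ is at most $e^{-(1+\kappa/2-o(1))L}$. The remaining errors are at most $e^{-cL}$, on a cap of measure at most $e^{-(1-o(1))L}$. This proves the first bound of the lemma.

**Step 4: a global bound.** For every $u\in[-1,1]$, we have $\|\cdot\|_u\le e^{CL}\|\cdot\|_{2s}$. So (18) with $\rho=1$ gives $\mathcal E_\ell\le e^{CL}(1+|u|/s)^{2D}$. The $L^{4D}(\mu)$ norm of $u$ is $O(\sqrt{D/d})=O(s)$, and the second bound follows. ∎

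*Proof of Theorem 2(a).* Let $\nu_v$ be the law of $\pi_v(x)$. We show that, for $v$ outside a set of measure $o(1)$,
$$\mathbb E\|f-A_vf\|_{\nu_v}^2\to0\qquad\text{for both }f=f^\star\text{ and }f=F.\tag{20}$$

By (1), the cap $x\cdot v\ge s$ contributes at most $|G|\int_{x\cdot v\ge s}(f-A_vf)^2d\mu$. Averaged over $v$, this is an $O(d)$-invariant quadratic form in $f$. By Schur's lemma, it is block diagonal and scalar on each $\mathcal Y_\ell$. Testing on $F_\ell$ and using Lemma 12 shows that each scalar is at most $e^{-cL}$. Since $\mathbb E\|f\|^2=1+o(1)$, Markov's inequality makes the expected contribution $o(1)$ for most $v$.

Off the cap, we use that $\mathbb E\Lambda(f^\star)^2\le|G|\,\mathbb E\Lambda(F)^2$ for every linear functional $\Lambda$. The pointwise error of $F$ is a convex combination of the $\mathcal E_\ell$. By Cauchy–Schwarz, (1) and Lemma 12, the contribution is at most
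$$|G|\;\nu_v\{x\cdot v<s\}^{1/2}\big(|G|e^{CL}\big)^{1/2}.$$
This tends to zero by Lemma 10. So (20) holds, and its case $f=f^\star$ is the theorem. ∎

## F Proofs of Theorem 3, Corollary 4, and Theorems 5 and 6

**Lemma 13.** *Let $f$ be a random target, independent of the inputs and noise, and let $V_f(x)=\mathbb Ef(x)^2$. Least squares with abstention over a linear class $\mathcal W$ has risk at most*
$$4\,\mathbb E\operatorname{dist}^2(f,\mathcal W)+(4\sigma^2+2)\frac{\dim\mathcal W}{n+1}+\int|V_f-1|\,d\mu.$$

*Proof.* Add the test point to the sample, and give it noise $e_{n+1}=0$. Let $H$ be the orthogonal projection onto the evaluation vectors of $\mathcal W$ at the $n+1$ points, and let $\mathbf f$ be the evaluation vector of $f$. Put $i=n+1$.

Let $\widehat y_i$ be the prediction at $x_i$ of any least squares fit to the other points. That fit remains optimal if $(x_i,\widehat y_i)$ is added to the data. Hence $\widehat y_i=\sum_{j\ne i}H_{ij}y_j+H_{ii}\widehat y_i$, which rearranges to
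$$(1-H_{ii})\big(f(x_i)-\widehat y_i\big)=((I-H)\mathbf f)_i-\sum_{j\ne i}H_{ij}e_j.$$
Since $\sum_jH_{ij}^2=H_{ii}$, the event $H_{ii}\le1/2$ contributes at most $4\mathbb E((I-H)\mathbf f)_i^2+4\sigma^2\mathbb EH_{ii}$ to the risk.

The inputs are exchangeable, so
$$\mathbb E((I-H)\mathbf f)_i^2=\frac{\mathbb E|(I-H)\mathbf f|^2}{n+1}\le\mathbb E\operatorname{dist}^2(f,\mathcal W),\qquad\mathbb EH_{ii}\le\frac{\dim\mathcal W}{n+1}.$$
Abstention depends only on the inputs. It therefore costs
$$\mathbb E\big[V_f(x_i)\mathbf 1_{H_{ii}>1/2}\big]\le2\mathbb EH_{ii}+\int|V_f-1|\,d\mu.\qquad∎$$

*Proof of Theorem 3.* (a) The upper bound follows from Lemmas 9(a) and 13. For the lower bound, reveal the noiseless labels. The Bayes estimator is then the Gaussian conditional mean, which lies in a space of dimension at most $n$ determined by the inputs. By (7) and (9), its risk is at least $1-o(1)-n|G|/N$.

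(b) Take $m=\lceil k-(1-\varepsilon/2)L/\sinh t\rceil$. By (6), $N_m=N|G|^{-(1-\varepsilon/2)\eta+o(1)}=o(n)$. Apply Theorem 2(a) and Lemmas 9(a) and 13.

(c) By (6), $N_m\le n$ forces $m\le k-(1+\varepsilon/2)L/\sinh t$ for large $d$. Condition on the inputs. For each $\pi$, the estimator lies in a space $\mathcal W_\pi$ as in Appendix D, with $\chi_\pi$ the abstention rule or the constant $1$. The target is independent of the inputs, so (17) applies. ∎

*Proof of Corollary 4.* The three cases are Theorem 3. For the first claim, it suffices to take the largest $m$ with $N_m\le n$. Then $m/d\to\alpha$, so Lemma 9(a) applies at degree $m$ and gives
$$\mathbb E\|\operatorname{Proj}_{\mathcal F^m}f^\star\|^2=\frac{|G|}N\dim\mathcal F^m_{\rm GA}=(1+o(1))\frac{N_m}N\to0.\qquad∎$$

*Proof of Theorem 5.* Comparing $\widehat q$ with the zero function gives $\lambda\,\mathbb E\|\widehat q\|_{\mathcal H}^2\le2+\sigma^2$. Split $\widehat q=q^{\rm lo}+q^{\rm hi}$ into harmonic degrees at most $k/2$ and above $k/2$. The function $\widetilde q$ of Appendix D splits accordingly, and $\widetilde q^{\,\rm lo}\in\mathcal F^{\lfloor2k/3\rfloor}$.

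Let $X_1,\dots,X_d$ be the coordinate functions. The quadratic form $q\mapsto\sum_i\|X_iq\|_{\mathcal H}^2$ is $O(d)$-invariant, and hence block diagonal in the degree. For $q\in\mathcal Y_j$, we have $X_iq\in\mathcal Y_{j-1}\oplus\mathcal Y_{j+1}$ and $\sum_i\|X_iq\|^2=\|q\|^2$. By regularity, the form is at most $C\|q\|_{\mathcal H}^2$ on degrees above $k/4+1$. Iterating $r$ times and using $\|M\|_{\rm op}\le e^r$ gives
$$\mathbb E\|\widetilde q^{\,\rm hi}\|_{\mathcal H}^2=\sum_I\mathbb E\|\Psi_Iq^{\rm hi}\|_{\mathcal H}^2\le e^{o(L)}/\lambda.$$

Let $\mathcal V_0$ be spanned by the eigenfunctions of $T$ with eigenvalue at least $\lambda'=\lambda e^{-\varepsilon L/2}$. Then
$$\dim\mathcal V_0\le2e^{\varepsilon L/2}\operatorname{tr}T(T+\lambda)^{-1},\qquad \operatorname{dist}_\nu^2(q,\mathcal V_0)\le\lambda'\|q\|_{\mathcal H}^2\quad(q\in\mathcal H).$$
By (6), the space $\mathcal V=\mathcal V_0+\mathcal F^{\lfloor2k/3\rfloor}$ has dimension at most $Ne^{-(\eta+\varepsilon/3)L}$. It also satisfies $\mathbb E\operatorname{dist}_\nu^2(\widetilde q,\mathcal V)\le e^{-\varepsilon L/3}$. Lemma 11 completes the proof. ∎

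*Proof of Theorem 6.* (a) Reveal the noiseless labels and condition on the inputs. The conditional mean of $F$ lies in a deterministic space of dimension at most $n$. By (9), the risk is at least $1-\int h\,d\nu$, where $h=|\Pi\phi_0|^2$ and $\Pi$ has rank at most $n$.

On the sphere $h\le1$, and $\int h\,d\mu\le n/N\le e^{-(\eta+\varepsilon)L}$. By (8), condition (2) holds with $\Gamma=S^{d-1}$. Theorem 7 and (1) give $\int h\,d\nu\le2e^{-cL}$, uniformly over the inputs.

(b) Take $m$ as in the proof of Theorem 3(b). By (20) with $f=F$, the mean squared distance from $F\circ\pi_v$ to $\mathcal F^m_{\rm CAN}(\pi_v)$ tends to zero. The pointwise variance of this target is $1$, so Lemma 13 gives the claim. ∎
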